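# Fractional Switchbacks: Exactly Optimal Treatment Allocation for A/B Tests with Second-Order Moving Average Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kong, Zhu and Shi (2024) model a partially observable experiment as a controlled ARMA(p, q) process and optimize the design for a Yule–Walker estimator. Their optimal strategy is a deterministic function of the last q treatments, so it is eventually periodic. This paper asks what the optimal treatment sequence is when the treatment effect is estimated efficiently.

We answer this for every p and every q ≤ 2. An optimal design is always a switchback whose block length is a real number, and that number maximizes an explicit function of one variable. An explicit equation decides when the optimum is aperiodic. It holds for uncountably many MA(2) models, including models arbitrarily close to white noise. The restriction to q ≤ 2 is sharp: for some MA(3) models no switchback of this kind is optimal.

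## 1 Introduction

***Background.*** In a time series experiment a single system receives a sequence of treatments, and their order affects the precision of the estimated average treatment effect (ATE). Sun et al. (2024) choose this order under a controlled ARMA model with a small treatment effect. The variance of their estimator involves only q autocorrelations of the design. For q = 2, the order that AIC selects in their synthetic simulator, their criterion is minimized by switching every interval, every two intervals, or very rarely.

That estimator does not use the fitted moving average coefficients. An efficient estimator does, and its best design can be quite different.

***Challenges.*** Finding this design raises three difficulties.

1. **Infinite memory.** Removing a moving average takes an infinite filter, so all autocorrelations of the design matter. The finite-state dynamic program no longer applies.
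2. **Binary treatments.** The ideal input is a sinusoid, which two treatments cannot reproduce.
3. **Oscillation.** The weights on the autocorrelations change sign infinitely often. The convexity that usually shows evenly spaced switches to be best is missing.

***Contributions.***

1. For q ≤ 2, we prove that a *fractional switchback* is exactly optimal among all designs (Theorem 1).
2. We give a necessary and sufficient condition for the optimum to be aperiodic, and show that this case occurs (Theorem 2).
3. We show that the first result fails for every q ≥ 3 (Theorem 3).

***Outline.*** Section 2 reviews earlier work and Section 3 sets up the criterion. Section 4 states the theorems, Section 5 gives an example and Section 6 concludes. Proofs are in the appendices.

## 2 Related Literature

***Experimental Designs.*** The closest classical work is Kiefer and Wynn (1984). They treat autoregressive errors, for which the inverse covariance is banded. Bojinov et al. (2023) and Hu (2026) optimize switchbacks for worst-case outcomes. Guo and Liang (2026) optimize within Markov and integer-block classes under independent errors, and Wu et al. (2026) search history-dependent designs numerically. We know of no exact solution over all treatment sequences for efficient estimation under general MA(2) noise.

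***Input Design.*** Our criterion is the standard frequency-domain information (Goodwin and Payne, 1977). Under amplitude constraints, Manchester (2010) obtains a 2/π approximation by semidefinite relaxation, and Valenzuela et al. (2013) optimize over inputs with finite memory. Theorem 1 gives the exact maximum output power of a stable second-order all-pole filter with bounded input.

***Ground States and Sturmian Sequences.*** Our problem asks for the ground state of an Ising chain. Evenly spaced, possibly aperiodic ground states are known for convex interactions (Hubbard, 1978; Bak and Bruinsma, 1982), for nearly convex ones (Jędrzejewski and Miękisz, 2000), and for interactions constructed for the purpose (van Enter et al., 2020). Bousch (2000) proved a related theorem in ergodic optimization. These results do not cover damped oscillating interactions.

We borrow three devices: exchanging the tails of two optimizers (Aubry and Le Daeron, 1983), comparing a word with its reversal (Blondel et al., 2003), and repeated parsing into Christoffel words (as in Bombieri, 2007). The new step is to replace convexity by constraints on the arguments of certain complex sums.

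## 3 The Controlled ARMA Model and the Information in a Design

### 3.1 Model, ATE, and Designs

***Model.*** With treatments $U_t\in\{-1,1\}$ for $1\le t\le T$, the outcomes satisfy

$$Y_t=\mu+\sum_{j=1}^p a_jY_{t-j}+bU_t+\sum_{j=0}^q\theta_j\epsilon_{t-j},\qquad \theta_0=1 .$$

Before time 1 the system is stationary, with $U_t=0$. Write $\theta(z)=\sum_j\theta_jz^j$ and $a=\sum_ja_j$. The ATE is $2b/(1-a)$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$. The polynomials $1-\sum_ja_jz^j$ and $\theta(z)$ have degrees $p$ and $q$, no common root, and no root in the closed unit disc.

***Designs.*** The **fractional switchback** with switching rate $\alpha\in[0,1]$ is

$$U_t=(-1)^{\lfloor\alpha t+\varphi\rfloor},\qquad\varphi\sim\mathrm{Uniform}[0,2).$$

We denote its law by $\nu_\alpha$. Its blocks have average length $1/\alpha$, and it is periodic exactly when $\alpha$ is rational.

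The rate 1 gives the alternating-time design. The rate 0, with occasional reversal of the labels, gives the alternating-day design. The rate 2/5 alternates blocks of lengths two and three.

### 3.2 Small Signal Asymptotics and the Information Criterion

For a stationary law $\nu$ on $\{-1,1\}^{\mathbb Z}$, define

$$J_k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos k\xi}{|\theta(e^{i\xi})|^2}\,d\xi,\qquad \mathcal I(\nu)=\sum_{k\in\mathbb Z}J_k\,\mathbb E_\nu(u_0u_k),\qquad \mathcal I^*=\max_\nu\mathcal I(\nu).$$

Since $\mathcal I$ is affine and weakly continuous, some ergodic law attains the maximum. We call the maximizers *optimal*.

Under $\nu_\alpha$ we have $\mathbb E(u_0u_k)=\Lambda(k\alpha)$, where $\Lambda(x)=1-2\,\mathrm{dist}(x,2\mathbb Z)$. The Fourier series of $\Lambda$ gives

$$\Phi(\alpha):=\mathcal I(\nu_\alpha)=\sum_{k\in\mathbb Z}J_k\Lambda(k\alpha)=\frac8{\pi^2}\sum_{n=1,3,5,\dots}\frac1{n^2\,|\theta(e^{i\pi n\alpha})|^2}.\tag{3.1}$$

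The next proposition is a routine likelihood calculation, included to justify the criterion.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) For all designs and estimators,*

$$\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|b|\le M/\sqrt T}T\,\mathbb E(\widehat{\mathrm{ATE}}-\mathrm{ATE})^2\ge\frac{4\sigma^2}{(1-a)^2\,\mathcal I^*}.$$

*(ii) Run $\nu_\alpha$ and reverse the labels every $\tau$ intervals, where $\tau\to\infty$ and $\tau/T\to0$. If $b=b_0/\sqrt T$, a feasible generalized least squares estimator satisfies*

$$\sqrt T(\widehat{\mathrm{ATE}}-\mathrm{ATE})\Rightarrow N\Big(0,\frac{4\sigma^2}{(1-a)^2\,\Phi(\alpha)}\Big).$$

## 4 Optimal Treatment Allocation Strategies

### 4.1 Exact Optimality of Fractional Switchbacks

Let $q\le2$. Then $|\theta(e^{i\xi})|^2$ is a polynomial of degree at most two in $\cos\xi$. It is minimized at $\xi=0$ or $\xi=\pi$ unless

$$|\theta_1|(1+\theta_2)<4\theta_2.\tag{4.1}$$

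We call (4.1) the *resonant* case.

**Theorem 1.** *If $\theta$ has degree at most two and no root in the closed unit disc, then*

$$\mathcal I^*=\max_{0\le\alpha\le1}\Phi(\alpha).$$

*Outside the resonant case, $\alpha=0$ is optimal if $\theta_1\le0$ and $\alpha=1$ is optimal if $\theta_1\ge0$. In the resonant case, every ergodic optimal law is a fractional switchback, up to the overall sign of the sequence.*

By Proposition 1, a fractional switchback therefore attains the smallest possible asymptotic variance, whatever the autoregressive order.

### 4.2 Periodic and Aperiodic Optima

In the resonant case, $\theta(z)=(1-\lambda z)(1-\bar\lambda z)$ with $\lambda=e^{-\delta+i\omega}$, $\delta>0$ and $0<\omega<\pi$. Condition (4.1) becomes $|\cos\omega|\cosh\delta<1$.

The AR(2) recursion gives $J_k=\mathrm{Re}(c\lambda^k)$ for $k\ge-1$, where $\mathrm{Re}\,c=J_0>0$. The equation $J_{-1}=J_1$ determines $\gamma=\arg c$:

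$$\tan\gamma=-\tanh\delta\,\cot\omega,\qquad\text{so that }|\gamma|<\pi/4\text{ by (4.1)}.\tag{4.2}$$

Define the indicator

$$S(\theta)=\sum_{k\ge1}kJ_k\,\mathrm{sgn}(\sin k\omega).$$

**Theorem 2.** *Assume (4.1).*

1. ***Location.*** *If a reduced fraction $n/N$ is an optimal rate, then $|n-(N\omega+\gamma)/\pi|<1/2$. The only possible irrational optimal rate is $\omega/\pi$.*
2. ***Criterion.*** *Let $\omega/\pi$ be irrational. If $S(\theta)=0$, then $\omega/\pi$ is the unique optimal rate. If $S(\theta)\ne0$, every optimal rate is rational.*
3. ***Existence.*** *The models with an irrational optimal rate have Lebesgue measure zero. For every irrational $\omega/\pi$ with $0<\cos\omega\le1/10$, there is such a model with $|\lambda|<\frac52\cos\omega$.*

A deterministic rule based on finitely many past treatments is eventually periodic. No such rule is optimal for the models in part 3, although their moving average noise has memory two. Letting $\omega\to\pi/2$ shows that these models accumulate at white noise.

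### 4.3 Higher Orders

**Theorem 3.** *For every $q\ge3$, there is a nonempty open set of invertible MA($q$) polynomials with $\max_\alpha\Phi(\alpha)<\mathcal I^*$.*

The design that beats all fractional switchbacks in the proof alternates blocks of lengths $\ell-1$ and $\ell+1$, with $\ell$ even.

## 5 An Illustration

Take $\theta(z)=1-0.8z+0.64z^2$, and measure variances in units of $4\sigma^2/\{(1-a)^2T\}$. For balanced designs, the criterion of Sun et al. (2024) equals 0.706, 0.770 and 5.954 at its three candidate rates 0, 1/2 and 1. It therefore selects the alternating-day design. An efficient analysis of that design gains nothing, because $1/\Phi(0)=0.706$ as well.

In contrast,

$$\Phi(1/3)=\frac{8}{9\times0.0976}+\frac1{9\times5.9536}\approx9.13 .$$

The resulting variance is 0.110, which is 6.4 times smaller. For $\theta(z)=1-\rho z+\rho^2z^2$, this ratio diverges as $\rho\to1$.

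## 6 Discussion

For $q\le2$, efficient design reduces to choosing one switching rate. Our results concern scalar outcomes, Gaussian noise and small signals, and the optimal rate depends on $\theta$, which would be estimated from historical data. We do not describe the optimal sequences for $q\ge3$ or for vector outcomes. By Theorem 3, the former requires a larger family of designs.

---

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves Proposition 1.

## A Proof of Theorem 1

The quantity $\mathcal I(\nu)$ is the integral of $|\theta|^{-2}$ against the spectral probability measure of $\nu$. The laws $\nu_0$ and $\nu_1$ put all their spectral mass at $0$ and $\pi$, which settles the nonresonant case.

Now assume (4.1). Fix an optimal law and average it over time reversal and change of sign, which preserves optimality. Let $\Omega$ be the support of the result. We derive local constraints on $\Omega$ (A.1–A.3), use them to exclude a family of patterns (A.4), and identify the sequences that remain (A.5).

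### A.1 Exchange Inequalities

**Lemma 1.** *For $u,u'\in\Omega$, $d=u-u'$ and every $t$,*

$$\Delta_t:=\sum_{j\le t<k}J_{k-j}d_jd_k\ge0,\qquad u_t\sum_{k\ne0}J_ku_{t+k}\ge0 .$$

*Proof.* Draw $u$ and $u'$ independently. Mark each $t$ with $\Delta_t<0$ independently with probability $\varepsilon$. Exchange the two tails after each mark, and keep one of the resulting sequences by a fair coin. The new law is stationary.

If an odd number of marks separates $j<k$, then $u_ju_k+u'_ju'_k$ changes by $-d_jd_k$. Otherwise it is unchanged. The odd case has conditional probability $\varepsilon\,\#\{j\le t<k:\Delta_t<0\}+O(\varepsilon^2(k-j)^2)$. So $\mathcal I$ increases by $\varepsilon\,\mathbb E\max(-\Delta_0,0)+O(\varepsilon^2)$. Optimality gives $\Delta_0\ge0$ almost surely, and by continuity on all of $\Omega\times\Omega$.

The second inequality follows in the same way, by flipping each violating coordinate with probability $\varepsilon$. ∎

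Put $\eta=\pi/4+\gamma/2$ and $\kappa=e^{i\eta}$. Then $\mathrm{Re}(cz)=|c|\,\mathrm{Im}(\kappa^2z)$, and $\pi/8<\eta<3\pi/8$ by (4.2). Define

$$P_t=\kappa u_t\sum_{j\le t}\lambda^{t-j}u_j,\qquad R_t=\kappa u_t\sum_{j\ge t}\lambda^{j-t}u_j,\qquad f_t=P_t+R_t-\kappa .$$

Let $Q$ be the closed first quadrant of $\mathbb C$, and $Q^\circ$ its interior. Lemma 1 with $u'_j=-u_{2t-j}$ gives $\mathrm{Im}(f_t^2-\kappa^2)\ge0$. Its second inequality gives $\mathrm{Im}(\kappa f_t)>0$. Hence $f_t$ lies in the convex set

$$\mathcal H=\{x+iy\in Q^\circ:\ xy\ge\sin\eta\cos\eta\}.$$

Suppose $u,u'\in\Omega$ differ at $t$ and at $t'>t$, and agree strictly in between. Let primes on $P,R,f$ refer to $u'$, and put

$$X_-=P_t+P'_t,\qquad X_+=R_{t'}+R'_{t'},\qquad M=u_tu_{t'}\lambda^{t'-t}.$$

Lemma 1 and the definitions give

$$\mathrm{Im}(MX_-X_+)\ge0,\qquad X_-+MX_+=f_t+f'_t,\qquad X_++MX_-=f_{t'}+f'_{t'}.\tag{A.1}$$

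### A.2 Christoffel Words

The *switching sequence* of $u$ has the letter 1 between $t-1$ and $t$ if $u_t\ne u_{t-1}$, and 0 otherwise. For a word $W$ of length $N$ with $n$ ones, put

$$h_W=r_W+iw_W=\tfrac12\{N\delta+i(n\pi-N\omega)\},\qquad\lambda_W=e^{-2h_W}=(-1)^n\lambda^N.$$

The number $h_W$ is additive under concatenation. If $W$ is the word between $t$ and $t'$, then $\lambda_W=u_tu_{t'}\lambda^{t'-t}$.

*Christoffel pairs* are generated from $(0,1)$ by the moves $(A,B)\mapsto(A,AB)$ and $(A,B)\mapsto(AB,B)$. Their members are the *Christoffel words*. We use three standard facts (Berstel et al., 2009, Part I).

- Each reduced slope $n/N\in[0,1]$ has exactly one Christoffel word. Its $j$th letter is $\lfloor jn/N\rfloor-\lfloor(j-1)n/N\rfloor$.
- If $N\ge2$, this word is $0Z1$ with $Z$ a palindrome, and it equals $AB$ for a Christoffel pair $(A,B)$.
- The slopes of a pair differ by the reciprocal of the product of their lengths.

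For a Christoffel word $W$, let $\Sigma_W$ be the sum of $\lambda_V$ over its nonempty proper prefixes $V$. Since $Z$ is a palindrome and $\lambda_1=-\lambda_0$, the corresponding sum over suffixes is $-\Sigma_W$. For a pair, this gives both $\Sigma_{AB}=\Sigma_A+\lambda_A(1+\Sigma_B)$ and $-\Sigma_{AB}=-\Sigma_B+\lambda_B(1-\Sigma_A)$. Adding them,

$$\lambda_A+\lambda_B+(1-\lambda_B)\Sigma_A=(1-\lambda_A)\Sigma_B.\tag{A.2}$$

If $W$ occurs between $t$ and $t'$ in the switching sequence of $u\in\Omega$, then

$$R_t=\kappa(1+\Sigma_W)+\lambda_WR_{t'},\qquad P_{t'}=\kappa(1-\Sigma_W)+\lambda_WP_t.\tag{A.3}$$

Attach to this occurrence the number $g_W=e^{-h_W}(P_t+R_{t'})$. With $D_t=P_t-R_t$, (A.3) yields

$$g_W\cosh h_W=\tfrac12(f_t+f_{t'})\in\mathcal H,\qquad g_W\sinh h_W=\kappa+\tfrac12(D_t-D_{t'}).\tag{A.4}$$

The reflected sequence $u'_j=-u_tu_{t'}u_{t+t'-j}$ satisfies the hypothesis of (A.1), with $X_-=X_+=P_t+R_{t'}$. Thus $\mathrm{Im}\,g_W^2\ge0$, that is,

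$$g_W\in Q\cup(-Q).\tag{A.5}$$

The map $z\mapsto i\bar z$ preserves $Q$, $\mathcal H$ and $\mathrm{Im}(zz')$. Applied to these relations, it conjugates every $h_W$ and replaces $\eta$ by $\pi/2-\eta$. We call this *conjugation*.

### A.3 Bounding the Angles

**Lemma 2.** *Every occurrence of a Christoffel word $W$ has $|w_W|<\pi/2$ and $g_W\in Q\setminus\{0\}$.*

*Proof.* If $|w_W|<\pi/2$, then $\mathrm{Re}\cosh h_W>0$, and (A.4) excludes $g_W\in-Q$. So it suffices to bound $w_W$. The bound holds for single letters.

Let $C=AB$ be a shortest counterexample. By conjugation, assume $w_C\ge\pi/2$. Then $0<w_A,w_B<\pi/2$ and $g_A,g_B\in Q$. Also $\arg\cosh h_C\in[\pi/2,\pi)$, so (A.4) and (A.5) force $g_C\in-Q$. The second identity in (A.4) gives

$$\kappa=g_A\sinh h_A+g_B\sinh h_B-g_C\sinh h_C.\tag{A.6}$$

For any $g\in\mathbb C$ and $h=r+iw$, with $x=\mathrm{Re}(g\cosh h)$, direct expansion shows

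$$\mathrm{Re}(g\sinh h)=x\tanh r-\frac{\sin w}{\cosh r}\,\mathrm{Im}\,g,$$

$$\mathrm{Im}(g\sinh h)=x\tan w+\frac{\sinh r}{\cos w}\,\mathrm{Im}\,g=-x\cot w+\frac{\cosh r}{\sin w}\,\mathrm{Re}\,g .$$

Write $g_W\cosh h_W=x_W+iy_W$, $x_*=x_A+x_B-x_C$ and $k=\tanh r_C$. The real part of (A.6) gives

$$\cos\eta\le x_A\tanh r_A+x_B\tanh r_B-kx_C\le kx_*.\tag{A.7}$$

Put $t_A=\tan w_A$, $t_B=\tan w_B$ and $t_0=-\cot w_C\ge0$. The rest of the argument is symmetric in $A$ and $B$, so take $t_A\ge t_B$. The addition formula gives $(t_A+t_B)(t_B-t_0)=1+t_B^2$.

By (A.4), $x_*$ is the real part of $f$ at the junction of $A$ and $B$, so $x_A\ge x_*/2$. The imaginary part of (A.6) now gives

$$\sin\eta\ge t_Ax_A+t_Bx_B-t_0x_C\ge\tfrac12(t_A+t_B)x_*+(t_B-t_0)x_C.\tag{A.8}$$

Since $g_C\in-Q$, we have $\arg(x_C+iy_C)\le\arg\cosh h_C-\pi/2$, which says $y_C\le t_0x_C/k$. Membership in $\mathcal H$ then gives $t_0>0$ and $x_C^2\ge k\sin\eta\cos\eta/t_0$. With $\Theta=\tan\eta<5/2$, (A.7) and (A.8) imply

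$$\Theta\ge\frac{t_A+t_B}{2k}+(t_B-t_0)\sqrt{k\Theta/t_0}.\tag{A.9}$$

In particular $t_A+t_B<5$, so $t_B>t_0+1/5$. Hence

$$1+t_B^2>1+(t_0+\tfrac15)^2>\tfrac32t_0+\tfrac23\ge2\sqrt{t_0}.$$

The arithmetic–geometric mean inequality applied to (A.9) gives

$$\Theta^2\ge2(1+t_B^2)\sqrt{\Theta/(kt_0)}\ge4\sqrt\Theta .$$

So $\Theta^3\ge16>(5/2)^3$, a contradiction. ∎

### A.4 Forbidden Patterns

**Lemma 3.** *For a Christoffel pair $(A,B)$ and $m\ge1$, the word $A(AB)^mB$ does not occur in the switching sequence of any $u\in\Omega$.*

*Proof.* Suppose it does. Write $C=AB=0Z1$, let $N$ be its length, and put $h=h_C$ and $w=w_C$. Let the occurrence run from $s_0$ to $s_{m+1}$, where $s_j=s_0+jN$. Put $P=P_{s_0}$ and $R=R_{s_{m+1}}$.

**Step 1: comparison with a shift.** Write $A=0A'$ and $B=B'1$, so that $Z=A'B'$. The identity $AB=B'01A'$ holds for the pair $(0,1)$ and is preserved by both moves. Hence

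$$AC^mB=0(Z01)^mZ1 .$$

For a suitable sign, $u'_j=\pm u_{j+N}$ therefore differs from $u$ at $s_0$ and $s_m$ and agrees with it in between. In (A.1) we have $M=-e^{-2mh}$, so

$$\mathrm{Im}(e^{-2mh}X_-X_+)\le0,\qquad X_\mp-e^{-2mh}X_\pm\in Q^\circ.\tag{A.10}$$

The first and last $N$ letters are $0Z0$ and $1Z1$. Changing one end letter in (A.3) gives

$$X_-=P+P_{s_1}=(1-\lambda_C)P+\kappa(1+\Sigma_C),$$

$$X_+=R_{s_m}+R=(1-\lambda_C)R+\kappa(1-\Sigma_C).$$

**Step 2: a chain of Christoffel words.** Let $g_0,\dots,g_{2m+1}$ be the numbers attached to the prefixes $A,AC,\dots,AC^m$ and then to the suffixes $C^mB,\dots,CB,B$. All lie in $Q\setminus\{0\}$ by Lemma 2. We claim that

$$2g_j\sinh h=e^{h_B-jh}X_-+e^{-h_B+(j-2m)h}X_+.\tag{A.11}$$

For $j\le m$, let $V=C^{m-j}B$. By (A.3), and (A.2) for the pair $(C,V)$,

$$(1-\lambda_C)e^{h_A+jh}g_j=(1-\lambda_C)\{P+\kappa(1+\Sigma_V)+\lambda_VR\}=X_-+\lambda_VX_+.$$

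For $j=2m+1-l$ with $0\le l\le m$, let $V=AC^{m-l}$. Using the pair $(V,C)$,

$$(1-\lambda_C)e^{h_B+lh}g_j=(1-\lambda_C)\{R+\kappa(1-\Sigma_V)+\lambda_VP\}=X_++\lambda_VX_-.$$

Both identities rearrange to (A.11).

By conjugation, assume $w\ge0$. Lemma 2 for $AC^m$ and $C^mB$ gives $(2m+1)w<\pi$.

**Step 3: normalization.** If $X_-X_+=0$, then (A.10) forces $2mw>\pi/2$. By (A.11), the $g_j$ then turn in equal steps $w<\pi/3$ through a total angle above $\pi/2$. This is impossible inside $Q$.

By (A.10), we may therefore write $e^{-mh}X_-=Ge^{\zeta}$ and $e^{-mh}X_+=Ge^{-\zeta}$, with $\arg G\in[-\pi/2,0]$. Then

$$G\sinh(mh\pm\zeta)\in Q^\circ,\qquad g_j=\frac{G\cosh\zeta_j}{\sinh h},\qquad\zeta_j=\zeta+h_B+(m-j)h .$$

Dividing by $G$ gives $\sin(mw\pm\mathrm{Im}\,\zeta)>0$ and $\mathrm{Im}(\cosh\zeta_j/\sinh h)\ge0$. The first pair of inequalities shows that $w>0$, and that $\zeta$ can be chosen modulo $2\pi i$ with $|\mathrm{Im}\,\zeta|<mw$.

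Put $y_j=\mathrm{Im}\,\zeta_j$. Since $\arg\sinh h\in(w,\pi/2)$, the remaining inequalities show that

$$|y_j|<\pi/2\quad\Longrightarrow\quad\arg\cosh\zeta_j=\arctan\{\tanh(\mathrm{Re}\,\zeta_j)\tan y_j\}>w.\tag{A.12}$$

**Step 4: the $y_j$ change sign.** Write $mh+\zeta=x+i\phi$, so that $\phi>0$ and $\zeta_0=x+i\phi+h_B$. Suppose $y_0\le0$. Then $\phi+|y_0|=|w_B|<\pi/2$, and (A.12) forces $x<\mathrm{Re}\,\zeta_0<0$. Hence

$$0<\arg\cosh\zeta_0<\arctan(\tanh|x|\cot\phi)=\arg\sinh(x+i\phi)-\pi/2 .$$

It follows that

$$\frac{G\sinh(mh+\zeta)}{g_0}=\frac{\sinh(x+i\phi)\,\sinh h}{\cosh\zeta_0}$$

has argument in $(\pi/2,3\pi/2)$. But a point of $Q^\circ$ divided by a nonzero point of $Q$ has positive real part. Thus $y_0>0$. The same argument applied to $-\zeta_{2m+1}=(mh-\zeta)+h_A$ gives $y_{2m+1}<0$.

The $y_j$ decrease in steps of $w$, so $|y_j|\le w$ for some $j$. This contradicts (A.12). ∎

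### A.5 Completion of the Proof

Let $\nu$ be ergodic and optimal. Suppose its switching sequence has been parsed, by a rule that commutes with the shift, into the blocks of a Christoffel pair $(A,B)$. This holds initially for $(0,1)$.

If only one kind of block occurs, the sequence repeats a Christoffel word. It is then the switching sequence of a fractional switchback with rational rate, and we stop.

Otherwise, by ergodicity, each of the block patterns $AA$ and $BB$ occurs either never or infinitely often in both directions. If both occurred, so would $AA(BA)^{m-1}BB=A(AB)^mB$ for some $m\ge1$, contrary to Lemma 3. There are thus two cases.

- If $BB$ is absent, join each $B$ to the preceding $A$ and pass to $(A,AB)$.
- If $BB$ is present, then $AA$ is absent. Join each $A$ to the following $B$ and pass to $(AB,B)$.

Suppose the procedure never stops. Then both block lengths diverge. Indeed, if one block were eventually unchanged, the other would keep a fixed positive frequency while its length grew without bound. The nested slope intervals therefore shrink to a point $\alpha$.

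In the Christoffel word of slope $n/N$, each pattern of length $k$ has frequency within $k/N$ of its probability under $\nu_{n/N}$. These probabilities are continuous in the slope. So the switching sequence has the same law under $\nu$ as under $\nu_\alpha$. It determines $u$ up to sign, and hence $\mathcal I^*=\Phi(\alpha)$. ∎

## B Proof of Theorem 2

**Part 1.** Let $n/N$ be optimal, with Christoffel word $W$, and apply Appendix A to $\nu_{n/N}$. The sequence $D_t$ has period $N$. So (A.4) and Lemma 2 give $\kappa/\sinh h_W\in Q$ and $|w_W|<\pi/2$. Therefore

$$\eta-\pi/2\le\arg\sinh h_W\le\eta.\tag{B.1}$$

Either $w_W=0$, or $w_W$ lies strictly between 0 and $\arg\sinh h_W$. In both cases $|2w_W-\gamma|<\pi/2$, which is the stated bound.

If an irrational $\alpha$ is optimal, the procedure in A.5 never stops. Arbitrarily long Christoffel words then occur, with slopes tending to $\alpha$. By Lemma 2 they satisfy $|n-N\omega/\pi|<1$, so $\alpha=\omega/\pi$.

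**Part 2.** Put $\alpha_0=\omega/\pi$. Since $\alpha_0$ is irrational, dominated convergence gives $\Phi'(\alpha_0)=-4S(\theta)$. So $\alpha_0$ can be optimal only if $S(\theta)=0$. It remains to show that every optimal rational $\alpha=n/N$ satisfies

$$S(\theta)(\alpha-\alpha_0)<0,\tag{B.2}$$

because then $S(\theta)=0$ excludes all rational rates.

The slope of $\Lambda$ jumps by $-4(-1)^j$ at the integer $j$. Thus

$$\Phi(\alpha)-\Phi(\alpha_0)=-4S(\theta)(\alpha-\alpha_0)-8\sum_{(k,j)}|k\alpha-j|\,(-1)^jJ_k,$$

where $k\ge1$ and $j$ lies strictly between $k\alpha_0$ and $k\alpha$. The left side is nonnegative, so it suffices to show that the sum is positive.

Take $\alpha>\alpha_0$, so that $w_W>0$. The other case follows by conjugation. The index set is nonempty and splits into half-infinite progressions with step $(N,n)$. Along each progression, $|k\alpha-j|$ is a positive constant.

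Let $(k,j)$ be the first element of a progression. Then $\chi=j\pi-k\omega\in(0,2w_W]$, and the sum of $(-1)^jJ_k$ along the progression is

$$\mathrm{Re}\,\frac{c\,e^{-k\delta-i\chi}}{1-e^{-2h_W}}.$$

The complex number here has argument $\gamma+w_W-\chi-\arg\sinh h_W$. By (B.1), $0<w_W<\arg\sinh h_W\le\eta$. So this argument lies in $(\gamma-2\eta,\gamma)=(-\pi/2,\gamma)$. Every progression contributes a positive amount, which proves (B.2).

**Part 3.** Fix an irrational $\alpha_0<1/2$. At the boundary $\cosh\delta=1/\cos\omega$, the function $|\theta(e^{i\xi})|$ is minimized only at $\xi=0$, so 0 is the only optimal rate. By continuity, all optimal rates are below $\alpha_0$ for slightly smaller $\delta$. There $S>0$ by (B.2). For $\alpha_0>1/2$, the same argument gives $S<0$ near the boundary.

As $S$ is analytic in $\delta$, it has countably many zeros for each such $\omega$. Fubini's theorem gives the claim about measure.

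Now let $0<\cos\omega\le1/10$ and $\rho=|\lambda|=\frac52\cos\omega\le\frac14$. This model is resonant, with $-\theta_1=0.8\rho^2$. Rescale so that $J_0=1$. The AR(2) recursion and (4.2) give

$$0<J_1\le0.8\rho^2,\qquad-\rho^2\le J_2\le-0.96\rho^2,\qquad|J_3|\le0.1\rho^2,\qquad|J_k|\le1.01\rho^k .$$

Since $\sin\omega$ and $\sin2\omega$ are positive and $\sum_{k\ge4}k\rho^k<0.362\rho^2$,

$$S\le(0.8-1.92+0.3+0.37)\rho^2<0 .$$

So $S$ vanishes between this model and the boundary, and part 2 applies. ∎

## C Proof of Theorem 3

Both sides of the inequality are continuous in $\theta$, so one MA(3) example suffices. Put $\zeta=e^{-i\pi/3}$, $c=e^{-i\pi/6}$ and $H=1.88$, and define $s>0$ by $\sqrt3/(4s^2)=H$. For large real $L$, take

$$\theta(z)=(1-\lambda z)(1-\bar\lambda z)(1+e^{-s/L^2}z),\qquad\lambda=e^{-\zeta/L}.$$

Divide $|\theta|^{-2}$ by $L^4/(4\sqrt3)$. Partial fractions split it into two parts.

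- The first has Fourier coefficients $L^{-1}\mathrm{Re}(c_L\lambda^{|k|})$, where $c_L\to c$. At frequency $\xi/L$ it tends to $\sqrt3/(1-\xi^2+\xi^4)$. It tends to zero at frequencies in $[0,\pi]$ much larger than $1/L$.
- The second equals $H_L/\{1+\sin^2(y/2)/\sinh^2(s/(2L^2))\}$ at frequency $\pi+y$, where $H_L\to H$.

Their sum is below 2.4 for large $L$. Write $\mathcal I=\mathcal I_1+\mathcal I_2$ accordingly.

For a design with switching rate $\alpha>0$, let $t_n$ be the time from a typical switch to the $n$th next one. Summing by parts twice gives

$$\mathcal I_1=\mathrm{Re}\,\frac{c_L}L\Big[\frac{1+\lambda}{1-\lambda}-\frac{4\alpha\lambda}{(1-\lambda)^2}\Big(1+2\sum_{n\ge1}(-1)^n\,\mathbb E\lambda^{t_n}\Big)\Big].\tag{C.1}$$

**Step 1: the limiting problem.** Put $\beta=1/(L\alpha)$, and let $V_L(\beta)$ be (C.1) with $\lambda^{t_n}$ replaced by $e^{-n\beta\zeta}$. Locally uniformly, together with its derivatives,

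$$V_L(\beta)\to V(\beta)=\sqrt3+\frac{2\sqrt3\sin\psi}{(\pi+\psi)D},\qquad\psi=\frac{\sqrt3\beta}2-\pi,\quad D=\cosh\frac\beta2-\cos\psi .$$

Outside $0<\psi<\pi$ we have $V<1.74$. Inside this interval, $\log(V-\sqrt3)$ is strictly concave in $\psi$. To see this, put $F=\cosh(\beta/2)>3$. Then $D'^2-DD''\le(2+4F)/3$, so the second derivative is at most

$$-\frac1{\sin^2\psi}+\frac1{\pi^2}+\frac{2+4F}{3(F-1)^2}.$$

The last term is always below 1.2, and is below 0.7 when $\psi\ge\pi/4$. So the bound is negative.

The first derivative is about $0.022$ at $\psi=0.73$ and $-0.018$ at $\psi=0.75$. At $\psi=0.73$ we have $V>1.881$. Hence $V$ has a unique maximizer $\beta^*$, with $\psi^*\in(0.73,0.75)$, $V''(\beta^*)<0$ and $V(\beta^*)>H$.

Put $z_*=e^{-\beta^*/2}$ and

$$K_n=4\beta^*z_*^n\cos(n\psi^*-\pi/6),\qquad K=\sum_{n\ge1}n^2K_n,\qquad K_{\rm odd}=\sum_{n\text{ odd}}K_n .$$

Differentiating the series for $\beta V(\beta)$ twice gives $K=-\beta^{*2}V''(\beta^*)/2$.

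We have $z_*<0.107$ and $4\beta^*z_*<1.913$. The cosine in $K_n$ lies in $(0.97,0.979)$ for $n=1$, exceeds 0.5 for $n=2$, and is negative for $n=3$. Also $\sum_{n\ge3}n^2z_*^{n-2}<1.2$. These bounds give

$$K_1>\sum_{n\ge2}n^2|K_n|,\qquad K_{\rm odd}<1.874<H,\qquad K_{\rm odd}<K.\tag{C.2}$$

Near $\beta^*$, the function $V_L$ has a unique maximizer $\beta_L\to\beta^*$, which is continuous in $L$. Let $L\to\infty$ along values for which $\ell=L\beta_L$ is an even integer.

**Step 2: expansion of $\mathcal I_1$.** Consider designs with $\beta\to\beta^*$, $\mathbb Et_n=n/\alpha$ and $|t_n-n/\alpha|\le1$. Put $\vartheta=1/\alpha-\ell$ and $v_n=\mathrm{Var}(t_n)$. Expanding (C.1) gives

$$\ell^2\{\mathcal I_1-V_L(\beta_L)\}=-\{K+o(1)\}\vartheta^2-\sum_{n\ge1}K_nv_n+o(1).\tag{C.3}$$

Since $v_n\le n^2v_1$, the sum is nonnegative by (C.2).

**Step 3: the best fractional switchback.** Use (3.1) along subsequences.

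- If $\alpha\to1$, then $\limsup\Phi\le H$.
- If $L\alpha\to\infty$ and $\lim\alpha<1$, then $\limsup\Phi\le2.4(1-8/\pi^2)<H$.
- If $\beta$ has a limit in $(0,\infty]$, then $\Phi$ tends to the value of $V$ there, where $V(\infty)=\sqrt3$.

So the maximizers of $\Phi$ satisfy $\beta\to\beta^*$, and (C.3) applies to them.

To bound $\mathcal I_2$, group the terms of (3.1) by the odd integer $m$ nearest to $n\alpha$. The second spectral part at $\pi n\alpha$ is $O(L^{-2}(n-m/\alpha)^{-2})$. For fixed small $\varepsilon>0$, the terms with $|n-m/\alpha|\ge\varepsilon$ therefore total $O(L^{-4})$.

Each $m$ has at most one other term, of size at most $\{8H+o(1)\}/(\pi m\ell)^2$. Thus $\limsup\ell^2\mathcal I_2\le H$. Because $\ell$ is even, this term is present only if $m\vartheta$ is within $\varepsilon$ of an odd integer.

Suppose $\vartheta\to\vartheta_0$. The odd $m$ for which $m\vartheta_0$ is an odd integer, if there are any, are the odd multiples of some $m_0\ge1/|\vartheta_0|$. Letting $\varepsilon\to0$ gives $\limsup\ell^2\mathcal I_2\le H\vartheta_0^2$. Combining these bounds with (C.3),

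$$\limsup\ell^2\{\max\Phi-V_L(\beta_L)\}\le\sup_\vartheta\{H\min(1,\vartheta^2)-K\vartheta^2\}=\max(0,H-K).$$

**Step 4: a better design.** Alternate blocks of lengths $\ell-1$ and $\ell+1$. Then $\vartheta=0$, and $v_n$ is 1 for odd $n$ and 0 for even $n$. Both lengths are odd, so $(-1)^tu_t$ has time average $\pm1/\ell$. The spectral measure thus has an atom of mass $\ell^{-2}$ at $\pi$, and $\mathcal I_2\ge H_L/\ell^2$. By (C.3) and (C.2),

$$\liminf\ell^2\{\mathcal I-V_L(\beta_L)\}\ge H-K_{\rm odd}>\max(0,H-K).$$

So this design beats every fractional switchback for large $L$. ∎

## D Proof of Proposition 1

Let $\mathsf B$ be the backshift operator, and put $V=\theta(\mathsf B)^{-1}U$.

**(i)** Reveal the history before time 1 and all parameters except $b$. The data are then equivalent to the treatments and the values $bV_t+\epsilon_t$. The Fisher information is $\sigma^{-2}\,\mathbb E\sum_{t\le T}V_t^2$. For every treatment path,

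$$\sum_{t\le T}V_t^2\le\sum_{s,t\le T}J_{s-t}U_sU_t\le T\,\mathcal I^*.$$

The first inequality adds the squared filter outputs after time $T$. For the second, concatenate copies of the path with independent random signs and a uniform shift. This gives a stationary law whose information is the middle term divided by $T$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $b$ below by the reciprocal of the sum of the average Fisher information and the prior information. A squared-cosine prior on $|b|\le M/\sqrt T$ has information $\pi^2T/M^2$. This proves (i).

**(ii)** Fit an ARMA($p,q$) model to $Y_t-\bar Y$ by Gaussian maximum likelihood, ignoring the treatments. The fit is consistent when $b=0$ (Brockwell and Davis, 1991, §10.8). Let $\hat e_t$ be its residuals, and put

$$\hat V=\hat\theta(\mathsf B)^{-1}U,\qquad\hat b=\frac{\sum_t\hat V_t\hat e_t}{\sum_t\hat V_t^2},\qquad\widehat{\mathrm{ATE}}=\frac{2\hat b}{1-\hat a}.$$

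Condition on the design. The label reversals give $T^{-1}\sum_tU_t\to0$ and leave the limiting autocorrelations unchanged. So $T^{-1}\sum_tV_t^2\to\Phi(\alpha)$.

Let $b=0$. The sums $T^{-1/2}\sum_tU_{t-j}(Y_{t-k}-\mathbb EY_t)$ have uniformly bounded second moments. The fitted filter coefficients at lag $j$ have errors $o_p(1)r^j$, uniformly in $j$, for some $r<1$. Replacing $\bar Y$ by $\mathbb EY_t$ has a negligible effect, since $\sum_tU_t=o(T)$. Therefore

$$\sqrt T\,\hat b=\Xi_T/\Phi(\alpha)+o_p(1),\qquad\Xi_T=T^{-1/2}\sum_tV_t\epsilon_t\Rightarrow N(0,\sigma^2\Phi(\alpha)).$$

The log likelihood ratio of $b=b_0/\sqrt T$ to $b=0$ is $\{b_0\Xi_T-b_0^2\Phi(\alpha)/2\}/\sigma^2+o(1)$. By Le Cam's third lemma, $\sqrt T(\hat b-b)\Rightarrow N(0,\sigma^2/\Phi(\alpha))$ under this alternative. Contiguity keeps $\hat a$ consistent, which proves (ii). ∎
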